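# The Rewiring Barrier: Sharp Topological Limits on Improving Entropic Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Curvature-based rewiring adds edges to a graph in order to make it less negatively curved. For the weak entropic curvature $\kappa_w$, we show that on typical regular graphs this cannot be done, whichever edges are chosen. Let $G$ be a random $d$-regular graph on $n$ vertices, with $d\ge 32$ fixed. With high probability, no supergraph with at most $n\exp(c(\log n)^{1/4})$ edges has larger curvature than $G$ itself, even if long-range edges and hubs are allowed. The cause is a sharp inequality between curvature and topology that does not involve the degrees. If $H=e^{-\kappa_w/2}\ge 30$, then some $(H+1)n/2$ edges generate all the others through triangles and 4-cycles. We also prove that (i) local rewiring of a regular graph of large girth gains nothing at any edge budget, (ii) local or low-degree rewiring leaves all but a fraction $9/d$ of the vertices negatively curved, and (iii) combining such rewiring with an optimized reference measure gains only $o(1)$ as $d\to\infty$.

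## 1 Introduction

Negative curvature is widely used to locate bottlenecks in Graph Neural Networks (GNNs), and several methods edit the input graph to remove it [6, 7]. Caich and Abbahaddou [1] develop this program for the weak entropic curvature $\kappa_w$. Their *expansion paradox* concerns the incompatibility of sparsity, expansion and positive curvature. They therefore aim for a weaker goal: to make the curvature less negative while the graph stays sparse. They propose Midpoint-Completion Rewiring (MCR) for this purpose, and they leave the optimization of the reference measure as an open direction.

How much can these operations achieve? Obstructions based on expansion do not answer this. They concern non-negative curvature, and they disappear at logarithmic degree, where abelian Cayley graphs can be expanders [11] although they have $\kappa_w\ge0$. A bound on rewiring must apply to negative curvature and must not deteriorate as degrees grow.

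We find such a bound in the topology of the graph. Our main contributions are:

- **Curvature–Topology Inequality (Section 3):** Curvature bounds the number of edges needed to generate a graph through triangles and 4-cycles, and hence the rank of its fundamental group (Theorem 3.4). The bound is attained by every $d$-regular graph of girth at least five with $d\ge31$.

- **Rewiring Barrier (Section 4):** For $d\ge32$, a random $d$-regular graph maximizes $\kappa_w$ among all its supergraphs, up to a budget that exceeds $n(\log n)^k$ for every $k$ (Theorem 4.1). Within that budget, curvature can be raised only by deleting a positive fraction of the original edges.

- **Limits of Learned Measures (Section 5):** The inequality holds for every reference measure, with the same leading constant (Theorem 5.1). Optimizing the measure therefore adds almost nothing to local or low-degree rewiring.

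## 2 Background and Related Work

**Entropic Curvature.** Lott and Villani [4] and Sturm [5] defined Ricci curvature bounds through convexity of entropy along transport geodesics. Samson [2] developed a version for graphs. The two-hop functional studied here is due to Rapaport and Samson [3], and we follow the terminology of [1].

**Curvature, Expansion and Topology.** Salez [8] ruled out sparse expanders of non-negative Ollivier or Bakry–Émery curvature. For bounded degree, polynomial growth is now known in both cases [9, 10]. Kempton, Münch and Yau [12] showed that positive Bakry–Émery curvature makes the fundamental group finite once triangles and squares are filled in. Hehl and Münch [13] bound a first Betti number under non-negative Ollivier curvature. They also allow an exceptional set of vertices, in which case the bound counts all edges meeting that set. Theorem 3.4 allows negative curvature everywhere and is independent of the number of edges.

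**Limits of Graph Modification.** DasGupta and Kruzan [14] study the algorithmic problem of changing the sign of the curvature at an edge. Xia [15] maximizes Lin–Lu–Yau curvature over edge weights on a fixed graph. The closest result in spirit to Theorem 4.1 is that of Alon, Benjamini, Zakharov and Zhukovskii [16]: an abelian Cayley sum graph containing a random $d$-regular graph has degree $\Omega(n^{1-2/d})$. Their bound is polynomial, but it uses the algebraic structure of the host graph. We assume only a curvature bound.

**Origins of the Tools.** Our generation number is a weak saturation number in the sense of Bollobás [17]. It is related to the cost studied by Gaboriau [18] and Elek [19], and the proof of Theorem 4.2(i) is Elek's cycle-space argument. We also use descending links from combinatorial Morse theory [20], component counts along a random process as in Frieze [21], vertex-by-vertex encoding in the spirit of Kleitman and Winston [22], and hubs as in spanner constructions [23]. The new step is to control these objects by entropic curvature.

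## 3 Entropic Curvature and Graph Topology

**Notations and Assumptions.** Graphs $G=(V,E)$ are finite and simple, have no isolated vertices, and have $n=|V|$ vertices. We write $N(x)$ for the neighborhood of $x$, $N[x]=N(x)\cup\{x\}$, and $S_2(x)$ for the vertices at distance two from $x$. For $w\in S_2(x)$, the midpoint set is $M_x(w)=N(x)\cap N(w)$. The maximum degree is $\Delta(G)$. For a function $f$ on vertices, $f(A)=\sum_{y\in A}f(y)$.

A reference measure is a function $\mathtt m:V\to(0,\infty)$, and we put $r=\sqrt{\mathtt m}$. We use the generator that [1] associates with a general positive measure, namely $\mathtt L(u,v)=r(v)/r(u)$ for $u\sim v$. All two-step paths between a given pair of vertices then have equal weight, and the definition in [1, 3] takes the following form.

**Definition 3.1 (Weak Entropic Curvature).** For $x\in V$, let
$$
\mathrm H_{\mathtt m}(x)=\sup_{\alpha}\sum_{w\in S_2(x)}|M_x(w)|\,\frac{r(w)}{r(x)}\prod_{y\in M_x(w)}\left(\frac{\alpha(y)\,r(x)}{r(y)}\right)^{2/|M_x(w)|},\tag{1}
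$$
where $\alpha$ ranges over probability vectors on $N(x)$. Put $\mathrm H_{\mathtt m}(G)=\max_x\mathrm H_{\mathtt m}(x)$. The curvatures are $\kappa_w(x,\mathtt m)=-2\log \mathrm H_{\mathtt m}(x)$ and $\kappa_w(G,\mathtt m)=-2\log\mathrm H_{\mathtt m}(G)$. We omit $\mathtt m$ in the canonical case $\mathtt m\equiv1$.

In the canonical case, the AM–GM inequality bounds the term of $w$ by $\sum_{y\in M_x(w)}\alpha(y)^2$. Hence
$$\mathrm H(G)\le\Delta(G)-1.\tag{2}$$

**Lemma 3.2 (Trapped Paths).** *For every $x\in V$ and every nonempty $A\subseteq N(x)$,*
$$
r(x)\sum_{w\in S_2(x):\,M_x(w)\subseteq A}|M_x(w)|\,r(w)\le \mathrm H_{\mathtt m}(x)\,r(A)^2.\tag{3}
$$

*Proof.* Take $\alpha=r\mathbf 1_A/r(A)$ in (1). ∎

**Definition 3.3 (Generation Number).** The *closure* of $F\subseteq E$ is obtained by repeatedly adding an edge that is the only missing edge of a triangle or 4-cycle of $G$. For $T\subseteq E$, let $\gamma(G,T)$ be the least size of a set whose closure contains $T$. Put $\gamma(G)=\gamma(G,E)$.

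Define the non-decreasing function
$$\Phi(H)=\max\left\{\frac{\lfloor H\rfloor+1}{2},\ 3+\frac{5H}{12}\right\}.$$

**Theorem 3.4 (Curvature–Topology Inequality).**

1. *Every graph satisfies $\gamma(G)\le\Phi(\mathrm H(G))\,n$. In particular, if $\mathrm H(G)\ge30$, then*
$$\gamma(G)\le\frac{1+e^{-\kappa_w(G)/2}}{2}\,n.\tag{4}$$
2. *If $\mathrm H(x)\le H$ for all $x$ in a set $U$, and $E_U$ is the set of edges meeting $U$, then $\gamma(G,E_U)\le(H+3)n$.*

*Proof.* See Appendix A. ∎

A $d$-regular graph of girth at least five has $\mathrm H=d-1$ and $\gamma=dn/2$. It therefore gives equality in (4).

For the topological meaning, suppose that $G$ is connected, and let $X(G)$ be the complex obtained by filling its triangles and 4-cycles. A set $F$ with closure $E$ is connected and spanning. Every edge of $G$ is homotopic in $X(G)$ to a path in $F$. Thus (4) gives the sharp bound
$$\operatorname{rank}\pi_1(X(G))\le 1+\frac{e^{-\kappa_w(G)/2}-1}{2}\,n.$$

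## 4 The Rewiring Barrier

A *rewiring* of $G$ is any graph $G^+=(V,E^+)$ on the same vertices. It is a *supergraph* if $E\subseteq E^+$. It may be chosen with full knowledge of $G$ and unlimited computation. Random regular graphs are uniform on labelled vertices, with $d$ fixed, $dn$ even and $n\to\infty$.

**Theorem 4.1 (Rewiring Barrier).** *For all $d\ge3$ and $\varepsilon>0$ there is $c>0$ such that a random $d$-regular graph $G$ has the following property with high probability. Every rewiring with $|E^+|\le n\exp(c(\log n)^{1/4})$ satisfies*
$$|E\cap E^+|\le\big(\Phi(\mathrm H(G^+))+\varepsilon\big)\,n.\tag{5}$$
*In particular, taking $\varepsilon=1/13$, every supergraph within this budget has $\kappa_w(G^+)<0$ if $d\ge7$, and*
$$\kappa_w(G^+)\le\kappa_w(G)=-2\log(d-1)\qquad\text{if } d\ge32.$$

*Proof.* See Appendix C. ∎

Inequality (5) also determines what an improvement costs. For an integer $31\le k<d$, reaching curvature $-2\log(k-1)$ requires deleting at least $(d-k)n/2-\varepsilon n$ original edges. If $d$ and $k$ are even, Petersen's theorem provides a $k$-regular spanning subgraph, which reaches this curvature by (2). So deletion alone is asymptotically optimal, and added edges bring no further benefit.

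**Persistence of Topology.** For two natural classes of rewirings, the generation number cannot drop appreciably, regardless of curvature. Call $G^+$ *$R$-local* if each of its edges joins vertices at distance at most $R$ in $G$.

**Theorem 4.2 (Persistence Under Rewiring).**

1. *If $G$ has girth greater than $4R$ and $G^+$ is $R$-local, then $\gamma(G^+,T)\ge|T|$ for all $T\subseteq E\cap E^+$.*
2. *If $G$ is a random $d$-regular graph, then with high probability all rewirings $G^+$ and all $T\subseteq E\cap E^+$ satisfy*
$$\gamma(G^+,T)\ge|T|-C_d\,\frac{|E^+|\log(2\Delta(G^+))}{\log n}.$$

*Proof.* See Appendix B. ∎

Call a supergraph of a $d$-regular graph *tame* if it falls under (i), or under (ii) with error term at most $n/2$. The second case includes all supergraphs of maximum degree $o(\log n/\log\log n)$. It also includes all those with $O(n)$ edges and maximum degree $n^{o(1)}$.

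**Corollary 4.3.**

1. *Let $G$ be $d$-regular with $d\ge32$ and girth greater than $4R$. Every $R$-local supergraph, with any number of edges, satisfies $\kappa_w(G^+)\le\kappa_w(G)$.*
2. *In a tame supergraph, at most $(2H+7)n/d$ vertices have curvature at least $-2\log H$. In particular, at most $9n/d$ vertices have non-negative curvature.*

*Proof.* For $d\ge 32$,
$$H<d-1\quad\Longrightarrow\quad \Phi(H)\le\max\left\{\frac{d-1}2,\frac{5d+31}{12}\right\}\le\frac d2-\frac1{12}.\tag{6}$$
Part (i) now follows from Theorems 3.4(i) and 4.2(i). For (ii), let $U$ be the set of vertices in question, and let $T$ consist of the original edges meeting $U$. Then $d|U|/2-n/2\le\gamma(G^+,T)\le(H+3)n$. ∎

**Remark 4.4 (Midpoint Completion).** The monotonicity theorem stated for MCR in [1] does not hold as written, and we do not use it. Let $x$ have two neighbors $a,b$ and three vertices at distance two, with midpoint sets $\{a\}$, $\{a,b\}$ and $\{b\}$. The sum in (1) is $(\alpha(a)+\alpha(b))^2=1$. Completing the last set to $\{a,b\}$ changes the sum to $\alpha(a)^2+4\alpha(a)\alpha(b)$, whose maximum is $4/3$. The curvature at $x$ drops from $0$ to $-2\log(4/3)$.

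Some restriction on the budget in Theorem 4.1 is necessary.

**Proposition 4.5 (Dense Rewiring).** *Fix $d$ and $\varepsilon>0$. For large $n$, every graph of maximum degree at most $d$ has a supergraph with $O_\varepsilon(n^{3/2}\sqrt{\log n})$ edges and $\kappa_w\ge-\varepsilon$.*

*Proof.* See Appendix D. ∎

## 5 Entropic Curvature and Learned Measures

We now allow an arbitrary reference measure. No bound is imposed on the ratios of its values.

**Theorem 5.1 (Weighted Curvature–Topology Inequality).** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that all graphs $G$ and all reference measures $\mathtt m$ satisfy*
$$\gamma(G)\le\Big(\big(\tfrac12+\varepsilon\big)\mathrm H_{\mathtt m}(G)+C_\varepsilon\Big)n.$$

*Proof.* See Appendix E. ∎

**Corollary 5.2 (Joint Optimization).** *For every $\varepsilon>0$ and all sufficiently large $d$, every tame supergraph of a $d$-regular graph satisfies*
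$$\sup_{\mathtt m}\kappa_w(G^+,\mathtt m)\le-2\log(d-1)+\varepsilon.$$

*Proof.* Tameness gives $\gamma(G^+)\ge(d-1)n/2$. Theorem 5.1 with parameter $\delta$ then gives $\mathrm H_{\mathtt m}(G^+)\ge(d-1-2C_\delta)/(1+2\delta)$. Choose $\delta$ small and then $d$ large. ∎

**Example 5.3 (A Heavy Hub).** Tameness cannot be dropped here. Join one vertex $o$ of a $d$-regular graph to all the others. Put $\mathtt m(o)=Q\ge1$ and $\mathtt m=1$ elsewhere. Every midpoint set contains $o$ and has at most $d+1$ elements. Hence (1) gives $\mathrm H_{\mathtt m}\le n(d+1)Q^{-1/(d+1)}$, and the curvature tends to $+\infty$ with $Q$.

Thus, on a random regular graph of large degree, a hub alone gains nothing and a learned measure alone gains almost nothing. Together they make the curvature arbitrarily large.

## 6 Conclusion

Weak entropic curvature bounds the number of independent loops per vertex, and tree-like regular graphs attain the bound. Sparse or local additions cannot remove the loops of these graphs, so they cannot raise the curvature. The barrier can be passed by deleting edges, by adding polynomially many edges per vertex, or by concentrating the measure on a hub. These results concern the curvature certificate $\kappa_w$. They do not rule out gains in spectral gap or prediction accuracy.

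## References

[1] R. Caich and Y. Abbahaddou. Local–global geometric insights for graph neural networks via entropic curvature. arXiv:2607.22381, 2026.

[2] P.-M. Samson. Entropic curvature on graphs along Schrödinger bridges at zero temperature. *Probab. Theory Related Fields* 184, 2022.

[3] M. Rapaport and P.-M. Samson. Criteria for entropic curvature on graph spaces. arXiv:2303.15874.

[4] J. Lott and C. Villani. Ricci curvature for metric-measure spaces via optimal transport. *Ann. of Math.* 169, 2009.

[5] K.-T. Sturm. On the geometry of metric measure spaces. *Acta Math.* 196, 2006.

[6] J. Topping, F. Di Giovanni, B. Chamberlain, X. Dong and M. Bronstein. Understanding over-squashing and bottlenecks on graphs via curvature. *ICLR*, 2022.

[7] K. Nguyen et al. Revisiting over-smoothing and over-squashing using Ollivier–Ricci curvature. *ICML*, 2023.

[8] J. Salez. Sparse expanders have negative curvature. *Geom. Funct. Anal.* 32, 2022.

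[9] Q. Guo, X. Huang and Y. C. Huang. Nonnegative Bakry–Émery curvature on bounded-degree graphs implies volume doubling and Poincaré inequalities. arXiv:2607.15522, 2026.

[10] Bounded-degree graphs with nonnegative Ollivier–Ricci curvature have polynomial volume growth. arXiv:2612.08697, 2026.

[11] N. Alon and Y. Roichman. Random Cayley graphs and expanders. *Random Structures Algorithms* 5, 1994.

[12] M. Kempton, F. Münch and S.-T. Yau. Relationships between cycle spaces, gain graphs, graph coverings, fundamental groups, path homology, and graph curvature. arXiv:1710.01264.

[13] M. Hehl and F. Münch. Betti number estimates for non-negatively curved graphs. arXiv:2503.11222, 2025.

[14] B. DasGupta and K. Kruzan. On identifying critical network edges via analyzing changes in shapes (curvatures). arXiv:2602.19328, 2026.

[15] Q. Xia. Extremal Lin–Lu–Yau curvature: graph density, girth, and short cycles. arXiv:2609.08670, 2026.

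[16] N. Alon, I. Benjamini, G. Zakharov and M. Zhukovskii. Sums along the edges of bounded degree graphs. arXiv:2507.01138, 2025.

[17] B. Bollobás. Weakly $k$-saturated graphs. In *Beiträge zur Graphentheorie*, Teubner, 1968.

[18] D. Gaboriau. Coût des relations d'équivalence et des groupes. *Invent. Math.* 139, 2000.

[19] G. Elek. The combinatorial cost. *Enseign. Math.* 53, 2007.

[20] M. Bestvina and N. Brady. Morse theory and finiteness properties of groups. *Invent. Math.* 129, 1997.

[21] A. Frieze. On the value of a random minimum spanning tree problem. *Discrete Appl. Math.* 10, 1985.

[22] D. Kleitman and K. Winston. On the number of graphs without 4-cycles. *Discrete Math.* 41, 1982.

[23] D. Peleg and J. Ullman. An optimal synchronizer for the hypercube. *SIAM J. Comput.* 18, 1989.

[24] E. Bender and E. R. Canfield. The asymptotic number of labeled graphs with given degree sequences. *J. Combin. Theory Ser. A* 24, 1978.

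## A Proof of Theorem 3.4

We process the vertices in random order. When a vertex arrives, its edges are generated by those at earlier vertices, together with one edge for each component of a link graph. Curvature bounds the expected number of these components.

### A.1 Links

Fix a linear order on a set $U\subseteq V$. For $x\in U$, let $P(x)\subseteq U$ be the set of earlier vertices. The *link* $\Lambda_x$ is the graph on $N(x)\cup\{*\}$ with two kinds of edges:

- distinct $y,y'\in N(x)$ are joined if they have a common neighbor $w\in P(x)$;
- $y$ is joined to $*$ if $y\in N[w]$ for some $w\in P(x)\cap N(x)$.

In both cases we call $w$ a *witness*.

Fix sets $Y_x\subseteq N(x)$. A component of $\Lambda_x$ is *live* if it avoids $Y_x\cup\{*\}$, and its vertices are then called live too. Let $F_x$ consist of one edge from $x$ to each live component, together with all edges $xy$ for $y\in Y_x\setminus P(x)$. Every vertex of $Y_x\cap P(x)$ is joined to $*$. Therefore
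$$\text{every component of }\Lambda_x\text{ contains }*\text{ or some }y\text{ with }xy\in F_x.\tag{7}$$

**Lemma A.1.** *The closure of $F=\bigcup_{x\in U}F_x$ contains $E_U$.*

*Proof.* Assume inductively that the closure contains all edges meeting $P(x)$. If $y$ is joined to $*$ with witness $w$, then either $y=w$ or $xy$ completes the triangle $x,w,y$. In both cases $xy$ is in the closure. If $y,y'$ are joined with witness $w$ and $xy$ is in the closure, then $xy'$ completes the 4-cycle $x,y,w,y'$. By (7), all edges at $x$ are in the closure. ∎

For nonempty $A\subseteq N(x)$, call a vertex $w$ an *exit* of $A$ in either of two cases:

- $w\in N(x)$ and $N[w]$ meets $A$;
- $w\in S_2(x)$ and $M_x(w)$ meets both $A$ and $N(x)\setminus A$.

Suppose that vertices are added to $P(x)$ one at a time. A live component $A$ has no exit in $P(x)$, and it remains a live component exactly until one of its exits is added. Moreover,
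$$\text{a vertex adjacent to }A\text{ is }x,\text{ an exit, or some }w\in S_2(x)\text{ with }M_x(w)\subseteq A.\tag{8}$$

### A.2 A Hardy Inequality for Laminar Families

A family of sets is *laminar* if any two members are nested or disjoint.

**Lemma A.2.** *Let $a$ be a positive function on a finite set $X$, and let $\mathcal A$ be a laminar family of nonempty subsets of $X$. Then*
$$\sum_{A\in\mathcal A}\frac{|A|}{a(A)}\le3\sum_{y\in X}\frac1{a(y)}.$$

*Proof.* Singletons contribute at most $\sum_y1/a(y)$. List the other members as $A_1,A_2,\dots$ in increasing order of their mean $a(A_j)/|A_j|$. List the values of $a$ as $a_1\le a_2\le\cdots$.

A laminar family of $j$ sets of size at least two covers at least $j+1$ points. The union $A_1\cup\dots\cup A_j$ is a disjoint union of some of these sets, so its mean is at most that of $A_j$. Consequently $|A_j|/a(A_j)\le j/(a_1+\dots+a_j)$.

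The rest is the classical Hardy–Knopp argument. By Cauchy–Schwarz,
$$\frac{j}{a_1+\dots+a_j}\le\frac4{j(j+1)^2}\sum_{i\le j}\frac{i^2}{a_i}\le2\left(\frac1{j^2}-\frac1{(j+1)^2}\right)\sum_{i\le j}\frac{i^2}{a_i}.$$
Summing over $j$ gives at most $2\sum_i1/a_i$. ∎

### A.3 Counting Live Components

Let $\mathtt m\equiv1$, and assume $\mathrm H(x)\le H$ on $U$. Order $U$ by independent rate-one exponential clocks $t(v)$. Fix $x\in U$ and a deterministic set $Y_x$. For $y\in N(x)$, put $a(y)=|N(y)\cap U|\ge1$. Let $\rho(A)$ be the number of exits of $A$ in $U$.

By (8) and (3), every nonempty $A\subseteq N(x)$ satisfies
$$a(A)\le|A|(1+\rho(A))+H|A|^2.$$
Dividing by $a(A)$ and applying Cauchy–Schwarz gives
$$1\le\frac{|A|}{a(A)}(1+\rho(A))+H\sum_{y\in A}\frac1{a(y)}.\tag{9}$$

Let the link evolve as clocks ring, up to time $t(x)$. Say that $A$ *appears* if it is a live component at some time before $t(x)$. Say that $A$ is *final* if it is a live component at time $t(x)$. When $A$ first appears, neither $x$ nor any exit of $A$ has rung. It is final exactly when $x$ rings first among these $1+\rho(A)$ vertices. By memorylessness,
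$$(1+\rho(A))\,\mathbb P(A\text{ is final})=\mathbb P(A\text{ appears}).$$

Components only merge, so the sets that appear form a laminar family. Sum (9) over the final components, take expectations, and apply Lemma A.2. The number $g_x$ of live components of $\Lambda_x$ then satisfies
$$\mathbb E\,g_x\le\sum_{y\in N(x)}\frac{3+H\,\mathbb P(y\text{ is live in }\Lambda_x)}{a(y)}.\tag{10}$$

### A.4 Completion of the Proof

For part (ii), take $Y_x=\emptyset$ and bound the probabilities in (10) by one. Each $y$ occurs for exactly $a(y)$ choices of $x\in U$. Hence $\mathbb E|F|\le(H+3)n$, and Lemma A.1 applies.

For part (i), take $U=V$, $H=\mathrm H(G)$, $k=\lfloor H\rfloor+1$ and
$$Y_x=\{y\in N(x):\deg y\le k\}.$$
A vertex $y\in Y_x$ contributes an edge to $F_x$ with probability $1/2\le k/(2\deg y)$.

Now let $y\in N(x)\setminus Y_x$. It has at least $k>H$ neighbors other than $x$. By (3) with $A=\{y\}$, one such neighbor $w$ either lies in $N(x)$ or has a second midpoint $y'\in M_x(w)$.

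- In the first case, $y$ is live only if $x$ precedes both $y$ and $w$. This has probability $1/3$.
- In the second case, $y$ is live only if $x$ precedes $y$, and $w,y'$ do not both precede $x$. This has probability $1/2-2/24=5/12$.

Inserting these bounds into (10) gives
$$\mathbb E|F_x|\le\Phi(H)\sum_{y\in N(x)}\frac1{\deg y}.\tag{11}$$
Summing over $x$ gives $\mathbb E|F|\le\Phi(H)n$. Finally, $3+5H/12\le(H+1)/2$ when $H\ge30$, which proves (4). ∎

## B Proof of Theorem 4.2

### B.1 Local Rewiring

Map each edge of $G^+$ to the indicator vector in $\mathbb F_2^E$ of a shortest $G$-path between its endpoints. A triangle or 4-cycle of $G^+$ gives a closed walk in $G$ of length at most $4R$. The edges used an odd number of times form a subgraph with even degrees and at most $4R$ edges. By the girth assumption, this subgraph is empty.

Taking the closure therefore does not enlarge the span of the image of an edge set. The edges of $T$ map to distinct unit vectors, so $\gamma(G^+,T)\ge|T|$. ∎

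### B.2 Compression

A *derivation* of $T$ in $G^+$ is a list of distinct edges of $G^+$ that includes $T$. Its first $f$ edges are arbitrary and are called *free*. Each later edge completes a specified triangle or 4-cycle with earlier edges.

Put $\ell(v)=\log_2(2\deg v)\ge1$, with degrees taken in $G^+$. The *cost* of a free edge is the largest value of $\ell$ at its endpoints. The cost of any other edge is the largest value of $\ell$ on its specified cycle. Let $\Xi$ be the total cost.

**Lemma B.1.** *With high probability, a random $d$-regular graph has the following property. For every rewiring $G^+$, every $T\subseteq E\cap E^+$ and every derivation of $T$ in $G^+$,*
$$|T|\le f+C_d\,\frac{\Xi+n}{\log n}.$$

*Proof.* We encode $G$ as a binary string. Number the $G^+$-edges at each vertex $v$ from $1$ to $\deg v$, and call these numbers *ports*. For each edge of the derivation, file a record under one endpoint $x$. The record contains:

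- the two ports of the edge;
- flags saying whether the edge is free and whether it belongs to $T$;
- for a free edge, the name of the other endpoint;
- for any other edge, the two or three ports followed from $x$ along the rest of its cycle.

Write the records in the order of the vertex labels, with separators and self-delimiting codes for ports. This takes $f\log_2n+O(\Xi+n)$ bits.

The order of the derivation need not be stored. The decoder first resolves the free edges, learning their endpoints and ports. It then repeatedly resolves any record whose path can be followed along resolved edges. Every such step is correct, and induction along the derivation shows that all records are eventually resolved. This recovers $T$.

File each edge of $E\setminus T$ under one endpoint by naming the other. The resulting string determines $G$ and has length at most
$$(dn/2-|T|+f)\log_2n+O(\Xi+dn).$$

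For fixed $d$, there are $n^{dn/2}e^{O_d(n)}$ labelled $d$-regular graphs [24]. Hence, with probability at least $1-2^{-n}$, every string that decodes to $G$ has length at least $(dn/2)\log_2n-O_d(n)$. Comparing the two lengths proves the lemma. ∎

A set of size $\gamma(G^+,T)$ whose closure contains $T$ gives a derivation with $f=\gamma(G^+,T)$ and $\Xi\le|E^+|\log_2(2\Delta(G^+))$. Since $n\le2|E^+|$, part (ii) follows. ∎

## C Proof of Theorem 4.1

At the budget of Theorem 4.1, deriving every edge of $G^+$ would cost too much. We show that curvature also provides short derivations of the edges we need, without increasing the number of free edges.

Inequality (5) is trivial if $\mathrm H(G^+)>d$, so assume $\mathrm H(G^+)\le d$. In this appendix all neighborhoods and degrees refer to $G^+$, and all implied constants depend only on $d$. Put $\omega(y)=1/\deg y$. We use the clocks, links and set $F$ from the proof of Theorem 3.4(i).

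### C.1 Two Consequences of the Curvature Bound

Apply (3) at a vertex $y$ with $A=N(y)$, and add the two-step walks from $y$ that end in $N[y]$. This gives
$$\sum_{w\in N(y)}\deg w\le(d+1)(\deg y)^2.\tag{12}$$
Thus at most one eighth of the neighbors of $y$ have degree greater than $8(d+1)\deg y$. Also, the values of $\ell$ at adjacent vertices differ by at most a constant factor.

Next fix $x$ and put $\eta=1/(2\ell(x))$. Say that $w\in S_2(x)$ is *nearly inside* a nonempty set $A\subseteq N(x)$ if $|M_x(w)\setminus A|\le\eta|M_x(w)|$. Let $\alpha$ be the average of the uniform distributions on $A$ and on $N(x)$. For such a vertex $w$, the product in (1) is at least
$$(2|A|)^{-2}(\deg x)^{-2\eta}\ge\frac1{8|A|^2}.$$
Therefore
$$\sum_{w\text{ nearly inside }A}|M_x(w)|\le8d|A|^2.\tag{13}$$

### C.2 Growth in the Hub Link

Let $C_1$ be a large constant. Call $w$ a *hub* if $t(w)\le C_1\ell(w)^2/\deg w$. Define
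$$Z_x=\left\{y\in N(x):\ t(x)\le\frac{C_1\ell(x)^2}{\min(\deg x,\deg y)}\right\}.$$
If $x$ is a hub, then $Z_x=N(x)$. Let $\Gamma_x$ be the spanning subgraph of $\Lambda_x$ formed by the edges that have a hub as a witness. Put $c_0=1/(512d)$.

**Lemma C.1.** *If $C_1$ is large enough, the following holds for all $x$ and $y_0\in N(x)$. With probability at least $1-1/\deg x$, the ball of radius $\ell(x)$ about $y_0$ in $\Gamma_x$ either meets $Z_x\cup\{*\}$ or has $\omega$-mass at least $c_0$.*

*Proof.* Write $\ell=\ell(x)$ and condition on $t(x)$, which determines $Z_x$. The vertices $w\ne x$ are earlier hubs independently, with probabilities $1-e^{-\pi_w}$, where
$$\pi_w=\min\{t(x),\ C_1\ell(w)^2/\deg w\}.$$
Since $\ell$ changes by a bounded factor along edges, we can choose $C_1$ so that
$$\pi_w\ge\frac{48\ell^2}{\deg y}\quad\text{if }y\in N(x)\setminus Z_x,\ \ w\in N(y)\setminus\{x\},\ \ \deg w\le8(d+1)\deg y.\tag{14}$$
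Realize these events by independent Poisson processes of rates $\pi_w$ on an auxiliary time interval $[0,1]$. The vertex $w$ is an earlier hub exactly when its process has a point.

**The exploration.** We explore in stages as auxiliary time runs, beginning with $A=\{y_0\}$. At the start of a stage, stop if $A$ meets $Z_x$ or $\omega(A)\ge c_0$. Otherwise set $A'=A$. Whenever a vertex $w\neq x$ adjacent to $A$ has a point, stop if $w\in N(x)$, and otherwise add $M_x(w)$ to $A'$. As soon as $|A'|\ge2|A|$, begin a new stage with $A'$ in place of $A$.

Stage $j\ge0$ starts with at least $2^j$ vertices, all within $\Gamma_x$-distance $j$ of $y_0$. So there are at most $\ell$ stages, and stopping implies the conclusion of the lemma.

**The rate of progress.** During a stage, call a pair $(y,w)$ with $y\in A$ and $w\in N(y)$ *useful* if $w\ne x$, $\deg w\le8(d+1)\deg y$, and $w$ is not nearly inside $A'$. Give every pair weight $1/\deg y$, so that the total weight is $|A|$. We bound the weight of the pairs that are not useful.

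- Pairs with $w=x$ have weight $\omega(A)<c_0\le|A|/8$.
- Pairs violating the degree condition have weight at most $|A|/8$, by (12).
- Pairs with $w$ nearly inside $A'$ have weight at most $|A|/2$. Indeed, since $\omega(A)<c_0$, at most $|A|/4$ vertices of $A$ have degree at most $|A|/(4c_0)$. These contribute at most $|A|/4$. By (13) and $|A'|<2|A|$, the other vertices contribute at most $(4c_0/|A|)\cdot32d|A|^2=|A|/4$.

Thus the useful pairs have weight at least $|A|/4$.

Define a counter $Q$, initially zero. When a vertex $w$ belonging to a currently useful pair has a point, increase $Q$ by
$$\delta_w=\eta\,|N(w)\cap A|/|A|\in[0,1].$$
Unless it stops the exploration, this point increases $|A'|/|A|$ by at least $\delta_w$. Hence $Q$ gains at most $2$ in each stage, and $Q\le2\ell$ throughout.

On the other hand, while the exploration runs, (14) gives
$$\sum_w\pi_w\delta_w\ge\frac{\eta}{|A|}\cdot48\ell^2\cdot\frac{|A|}4=6\ell,$$
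where the sum is over vertices in useful pairs. Since $1-e^{-\delta}\ge\delta/2$ on $[0,1]$, the process $\exp(3\ell u-Q_u)$, stopped with the exploration, is a supermartingale in auxiliary time $u$. The probability that the exploration is still running at time one is therefore at most $e^{2\ell-3\ell}\le1/\deg x$. ∎

### C.3 A Short Derivation

Choose a maximal set $K_x\subseteq N(x)$ whose points are at $\Gamma_x$-distance greater than $2\ell(x)$ from each other and from $Z_x\cup\{*\}$. The balls of radius $\ell(x)$ about these points are disjoint and avoid $Z_x\cup\{*\}$. Lemma C.1 gives
$$\mathbb E|K_x|\le1+\omega(N(x))/c_0.$$

Call the points of $B_x=K_x\cup Z_x$ the *anchors* of $x$, and the edges from $x$ to them its *anchor edges*. By the definition of $Z_x$,
$$\mathbb E|B_x|=O\big(\ell(x)^2\,(1+\omega(N(x)))\big).\tag{15}$$
Assign each vertex of $\Gamma_x$ to a nearest point of $B_x\cup\{*\}$. This partitions the link into *cells*. By maximality of $K_x$, every vertex is within distance $2\ell(x)$ of the center of its cell.

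Start the derivation with the free edges $F$. Then process the vertices in clock order, listing all anchor edges of each. An edge that is already listed is skipped.

Suppose that the anchor edges of all vertices before $x$ are listed. In particular, all edges at earlier hubs are listed. Call a cell of $x$ *open* if its center is $*$ or its anchor edge is listed. Follow a shortest path in $\Gamma_x$ between $y$ and the center of its cell, using the cycles from Lemma A.1. This gives two operations, each requiring at most $2\ell(x)$ steps:

- **(a)** if $y$ lies in an open cell, we can list $xy$;
- **(b)** if $xy$ is listed, we can open the cell of $y$.

For an earlier vertex $w$, all cells are already open. So (a) lets us list any edge at $w$ in at most $2\ell(w)$ steps.

If $x$ still has a closed cell, then by (7) one of the following holds.

1. A closed cell contains some $y$ with $xy\in F$. Open it by (b).
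2. An edge of $\Lambda_x$ joins an open cell to a vertex $y'$ in a closed cell. Let $w$ be its witness. If the other endpoint is $y\neq *$, list $xy$, $wy$ and $wy'$ by (a). If it is $*$, list $wx$ by (a), and also $wy'$ when $y'\ne w$. Now list $xy'$ and apply (b).

Opening a cell thus takes $O(\ell(x))$ steps. All vertices involved lie within distance four of $x$, so each step costs $O(\ell(x))$. Processing $x$ therefore costs $O(|B_x|\,\ell(x)^2)$.

Finally, list $T=E\cap E^+$ using (a). Each vertex meets at most $d$ edges of $T$, so this costs $O(\sum_x\ell(x)^2)$. The free edges cost $O(\sum_x|F_x|\,\ell(x))$. Combining (11), (15) and the comparability of $\ell$ along edges,
$$\mathbb E\,\Xi=O\Big(\sum_x\ell(x)^4\,(1+\omega(N(x)))\Big)=O\Big(\sum_v\ell(v)^4\Big).$$

### C.4 Completion of the Proof

The function $u\mapsto\log^4(e^3u)$ is concave for $u\ge1$. Jensen's inequality therefore gives $\sum_v\ell(v)^4=O(n\log^4(4|E^+|/n))$.

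Suppose that $G$ has the property in Lemma B.1. That property applies to every outcome of the clocks, and $\mathbb Ef\le\Phi(\mathrm H(G^+))n$ by (11). Averaging gives
$$|E\cap E^+|\le\Phi(\mathrm H(G^+))\,n+O\left(n\,\frac{\log^4(4|E^+|/n)}{\log n}\right).$$
Within the stated budget, the error is $O(c^4n)+o(n)$. This proves (5) for small enough $c$.

For a supergraph, the left side of (5) is $dn/2$. If $d\ge7$, then $\Phi(1)=41/12\le d/2-1/12$, so $\mathrm H(G^+)>1$. If $d\ge32$, then (6) forces $\mathrm H(G^+)\ge d-1$. Taking $G^+=G$ and using (2) shows that $\mathrm H(G)=d-1$. ∎

## D Proof of Proposition 4.5

Add each pair of vertices independently with probability $p=\sqrt{K\log n/n}$. By Chernoff's inequality and a union bound, if $K$ is large in terms of $\delta>0$, then with high probability every two vertices have $(1\pm\delta)K\log n$ common neighbors in the added graph. The original edges increase each such count by at most $2d$. With high probability there are $O(n^2p)$ edges in total.

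Let $k_-\ge2$ and $k_+$ be the least and greatest numbers of common neighbors in the resulting graph. If $|M_x(w)|=k$, then AM–GM over unordered pairs gives
$$k\prod_{y\in M_x(w)}\alpha(y)^{2/k}\le\frac2{k-1}\sum_{\{y,y'\}\subseteq M_x(w)}\alpha(y)\alpha(y').$$
Each pair in $N(x)$ lies in at most $k_+-1$ midpoint sets. Hence $\mathrm H(x)\le(k_+-1)/(k_--1)$. This is at most $e^{\varepsilon/2}$ for small $\delta$ and large $n$. ∎

## E Proof of Theorem 5.1

Put $H=\mathrm H_{\mathtt m}(G)$. Fix $0<\delta\le1/4$ and let $b=e^{1/\delta}$. Choose $\xi$ uniformly in $[0,1)$, and define the *level* of $v$ to be $\lfloor\log_br(v)+\xi\rfloor$. Order $V$ with higher levels first. Within a level, use independent exponential clocks of rates $r(v)^4$.

Apply Lemma A.1 with $U=V$ and $Y_x=\emptyset$. It suffices to bound $\sum_x\mathbb Eg_x$, where $g_x$ is the number of live components of $\Lambda_x$.

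Condition on $\xi$ and fix $x$. Keeping the levels fixed, rescale the measure and time so that $r(x)=1$. Let $W$ be the set of vertices on the level of $x$. For $y\in N(x)$, put $D(y)=r(N(y)\cap W)\ge1$.

Form the link at time $s$ from all higher levels and those vertices of $W\setminus\{x\}$ that have rung. Let $\bar g(s)$ be its expected number of live components. Then $\mathbb Eg_x=\int_0^\infty e^{-s}\bar g(s)\,ds$. Call a live component *fast* at time $s$ if its exits in $W$ have total clock rate greater than $2/(\delta s)$, and *slow* otherwise.

**Step 1: Fast components.** Suppose that a vertex rings while it is an exit of $j\ge1$ live components. The number of live components then falls by at least $\max(1,j-1)\ge j/2$. So the expected number of fast components at time $s$ is at most $-\delta s\,\bar g'(s)$. Integrating by parts, their contribution to $\mathbb Eg_x$ is at most
$$\delta\int_0^\infty(1-s)e^{-s}\bar g(s)\,ds\le\delta\,\mathbb Eg_x.$$

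**Step 2: Slow components.** Let $A$ be slow at time $s$. Since $r(w)\le b^3r(w)^4$ on $W$, the vertex $x$ and the exits of $A$ in $W$ have total $r$-weight at most
$$\sigma(s)=1+\frac{2b^3}{\delta s}.$$
Call $y$ *small* at time $s$ if $\delta D(y)<\sigma(s)$. Split $A$ into its small vertices $A_0$ and the rest $A_1$. By (8) and (3),
$$(1-\delta)D(A_1)\le H\,r(A)^2.$$

If $r(A_1)\ge(1-\delta)r(A)$, then Cauchy–Schwarz gives
$$1\le\frac H{(1-\delta)^3}\sum_{y\in A}\frac{\mathtt m(y)}{D(y)}.\tag{16}$$

Otherwise $r(A_0)>\delta r(A)$. Define $\chi(y)=1$ if $y$ has no neighbor on a level above that of $x$, and $\chi(y)=\min\{1,H\delta^{-2}\mathtt m(y)\}$ if it has one. We claim that
$$1\le\chi(A_0).\tag{17}$$
We may assume that every $y\in A_0$ has a neighbor $w$ on a higher level than $x$. Such a $w$ has $r(w)\ge1$, and it is not an exit because $A$ is live. By (8), (3) and Cauchy–Schwarz,
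$$|A_0|\le H\,r(A)^2\le H\delta^{-2}r(A_0)^2\le H\delta^{-2}|A_0|\,\mathtt m(A_0).$$
This proves (17).

If $y$ is small at time $t(x)$, then either $\delta D(y)<2$ or $t(x)<4b^3/(\delta^2D(y))$. In both cases, the probability that $y$ is small at time $t(x)$ is at most $4b^3/(\delta^2D(y))$.

**Step 3: Summation.** A live vertex comes after $x$, so its level is at most that of $x$. Combine Step 1 with (16) and (17), and undo the normalization. Writing $D_x$ and $\chi_x$ to show the dependence on $x$, we obtain
$$(1-\delta)\,\mathbb Eg_x\le\sum_y\frac{r(x)}{D_x(y)}\left[\frac{4b^3}{\delta^2}\chi_x(y)+\frac H{(1-\delta)^3}\,\frac{\mathtt m(y)}{\mathtt m(x)}\,\mathbb P(y\text{ comes after }x)\right].\tag{18}$$
The sum is over neighbors $y$ whose level is at most that of $x$. The second case in the definition of $\chi_x$ now reads $\min\{1,H\delta^{-2}\mathtt m(y)/\mathtt m(x)\}$.

Fix $y$ and sum over $x\in N(y)$. On each level that meets $N(y)$, the factors $r(x)/D_x(y)$ sum to one. If $x$ and $y$ are on the same level, then
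$$\frac{\mathtt m(y)}{\mathtt m(x)}\,\mathbb P(y\text{ comes after }x)=\frac{\mathtt m(x)\mathtt m(y)}{\mathtt m(x)^2+\mathtt m(y)^2}\le\frac12.$$
If $x$ is $i\ge1$ levels above $y$, then $\mathtt m(y)/\mathtt m(x)\le b^{-2(i-u)}$, where $u$ is the fractional part of $\log_br(y)+\xi$. Since $u$ is uniform on $[0,1)$,
$$\mathbb E_\xi\sum_{i\ge1}b^{-2(i-u)}=\int_0^\infty b^{-2v}\,dv=\frac\delta2.$$

For the first term in (18), bound $\chi_x(y)$ by one on the level of $y$ and on the highest level meeting $N(y)$. The remaining levels contribute at most
$$\sum_{i\ge1}\min\{1,H\delta^{-2}b^{-2(i-1)}\}\le\sum_{i\ge1}\frac{\sqrt H}{\delta}\,b^{-(i-1)}\le\frac{2\sqrt H}\delta.$$

Summing over $y$ and averaging over $\xi$ gives
$$\frac{\gamma(G)}n\le\frac{1+\delta}{2(1-\delta)^4}\,H+\frac{8b^3}{\delta^2(1-\delta)}\left(1+\frac{\sqrt H}\delta\right).$$
Choose $\delta$ so that the coefficient of $H$ is at most $(1+\varepsilon)/2$. The last term is then at most $\varepsilon H/2+C_\varepsilon$. ∎

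## F Limitations and Open Directions

**(L1) The edge budget.** The curvature value in Theorem 4.1 is exact, but the budget is not known to be optimal. The barrier holds up to $n\exp(c(\log n)^{1/4})$ edges and fails at $O(n^{3/2}\sqrt{\log n})$ edges. We expect it to hold up to $n^{1+c}$ edges, but we do not prove this.

**(L2) Small degrees.** We prove that the gain is zero for $d\ge32$, and that the curvature stays negative for $d\ge7$. Whether the gain is zero for every $d\ge3$ remains open.

**(L3) General generators.** Theorem 5.1 covers every positive measure with its square-root generator. It does not cover independently chosen edge conductances. An extension to all reversible generators would bring learned symmetric edge weights within the same framework.
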